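# UNIFORM CONVERGENCE OVER CONVEX SETS FOR SUMS OF INDEPENDENT RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

Call a distribution in $R^k$ regular if its empirical distribution converges to it with probability 1, uniformly over convex sets. Every almost surely convergent series of independent regular vectors is regular. A transversal condition decides when the flats carrying finitely many independent vectors force their sum to be regular, provided that no vector charges a smaller flat. The regular infinitely divisible distributions are determined. For sums of independent discrete vectors whose atoms all have probability at least $p$, the expected uniform error from $n$ observations is at most $A(k)n^{-c(p)/k^3}$, whatever the number and the values of the terms.

*AMS subject classifications.* Primary 60F15; Secondary 52A20, 60E07, 60G50.

*Key words and phrases.* Empirical distribution, convex sets, infinite convolution, infinite divisibility, Littlewood–Offord problem.

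## 1. Introduction.

An observation is often modelled as a sum of independent effects. The distribution of the sum may be singular and hard to describe, as Bernoulli convolutions are. It is therefore desirable to decide from the effects whether the sum is *regular*, in the sense that its empirical distribution $P_n$ converges to its distribution $P$ with probability 1, uniformly over convex sets.

A sufficient condition for regularity was given by Ranga Rao (1962), and a necessary and sufficient one by Eddy and Hartigan (1977); see also Elker, Pollard and Stute (1979). Eddy and Hartigan divide $P$ among flats, and require that no part charge a convex surface of its own flat. Their argument rests on the behaviour of regularity under mixing. This paper asks how it behaves under the addition of independent vectors.

Addition may create regularity. The uniform distribution on a circle is irregular, but the sum of two independent points of the circle has a density in the plane. On the other hand, a point of a horizontal circle in $R^3$ plus any number of independent vertical displacements remains on a cylinder, and is irregular.

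Theorem 1 explains the difference. Suppose that each of finitely many terms is carried by a flat and charges no smaller one. The flats guarantee a regular sum exactly when one vector can be chosen parallel to each of them so as to span all their directions. In particular, $k$ terms which charge no hyperplane always suffice, and for $k\ge2$, $k-1$ do not. Theorem 2 reduces convergent series to finite sums, and shows that addition of independent regular terms never destroys regularity, even when there are infinitely many.

Convex sets have infinite Vapnik–Chervonenkis dimension when $k\ge2$, and no rate of convergence is valid for all regular distributions. Theorem 3 shows that a single power of $n$ nevertheless serves for all sums of independent discrete terms with atoms bounded below. This covers every convergent series $\sum\pm v_i$ with independent fair signs.

The closest earlier results concern points in convex position. Fukuda and Weibel (2007) construct $k-1$ polytopes in $R^k$ for which every sum of vertices is a vertex of the Minkowski sum. Sanyal (2009) shows that $k$ full-dimensional polytopes cannot behave in this way, and Weibel (2012) gives sharp counts. Fox, Kwan and Spink (2023, Theorem 1.9) prove that a sum $\sum\pm v_i$ with largest atom $\rho$ falls in a set in convex position with probability $O(\rho^{1/(k2^{k-1})})$. Grebennikov and Kwan (2025) use this inequality to obtain sharp bounds in terms of the number of terms. Corollary 3 replaces its exponent by $1/(32k^2)$, which is larger for $k\ge10$.

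## 2. Finite sums.

All sets will be Borel, and $u\cdot x$ will denote the inner product. Write $D(P_n,P)=\sup_C|P_n(C)-P(C)|$, the supremum being over convex sets. Properties of a distribution are also ascribed to a random vector having that distribution.

A distribution is *pure with direction* $L$ if it is carried by a translate of the linear subspace $L$ and gives zero probability to every smaller flat. Equivalently, $u\cdot X$ is constant for $u\perp L$ and has no atoms for every other $u$. A finite sum of independent pure vectors is thus pure, and its direction is the sum of their directions.

Two facts are taken from Eddy and Hartigan (1977).

(A) A countable mixture with positive weights is regular if and only if each component is regular.

(B) Every distribution is a countable mixture of pure ones. A pure distribution is regular if and only if it vanishes on the relative boundary of each convex set spanning its flat.

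**LEMMA 1.** *Linear images and finite independent sums of regular vectors are regular. Moreover, let $Z$ be regular and pure with direction $W$, let $V$ be independent of $Z$, and let $\pi$ be the orthogonal projection on $W^\perp$. Then $V+Z$ is regular if and only if $\pi V$ is regular.*

**PROOF.** The inverse image of a convex set under a linear map is convex. This proves the assertion about images, and also the necessity in the last assertion, since $\pi Z$ is constant.

For sufficiency, (A) and (B) allow $V$ to be taken pure, with direction $M$ say. After translation, $V\in M$ and $Z\in W$. Then $V+Z$ is pure with direction $L=M+W$, and $\pi V$ is pure with direction $\pi L$.

Let $C$ be a convex set spanning $L$. By (B), $\pi V$ almost surely avoids the relative boundary of $\pi C$. If $\pi V$ is outside the closure of $\pi C$, then $V+W$ misses the closure of $C$. If $\pi V$ is in the relative interior of $\pi C$, then $V+W$ meets the relative interior of $C$, and so meets the relative boundary of $C$ only in that of $C\cap(V+W)$. Given $V$, the sum falls there with probability zero. Thus $V+Z$ is regular.

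For the sum of two regular vectors, divide one of them into pure components and apply what has been proved. ∎

**THEOREM 1.** *Let $L_1,\dots,L_m$ be linear subspaces with sum $L$. Every sum $S=X_1+\cdots+X_m$ of independent pure vectors with directions $L_1,\dots,L_m$ is regular if and only if there are vectors $v_i\in L_i$ which together span $L$.*

**PROOF.** It may be assumed that $L=R^k$, $k\ge1$, and $X_i\in L_i$.

First suppose that the $v_i$ exist, and renumber so that $v_1,\dots,v_k$ is a basis. By (B), and by conditioning on the remaining terms, it is enough to show that $\theta=\Pr(X_1+\cdots+X_k\in\partial C)$ is zero for every closed convex $C$.

Suppose $\theta>0$. Take independent samples $F_1,\dots,F_k$ of size $N$ from the first $k$ distributions. By Jensen's inequality, applied to one term at a time, all $N^k$ sums $x_1+\cdots+x_k$, $x_i\in F_i$, lie in $\partial C$ with probability at least $\theta^{N^k}$. With probability 1, the points of $F_i$ are distinct and no proper flat of $L_i$ contains more than $k$ of them. Fix samples with all these properties, and put

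$$K_i(x)=\{u\mid u\cdot x\ge u\cdot y\text{ for all }y\in F_i\},\qquad U_I=\{u\mid u\perp L_j\text{ for all }j\le k,\ j\notin I\},$$

where $I\subset\{1,\dots,k\}$. The independence of the $v_j$ gives $\dim U_I\le|I|$.

Consider one choice $(x_1,\dots,x_k)$. An outward normal to $C$ at $\sum x_i$ belongs to the cone $K=\bigcap K_i(x_i)$. Choose a minimal $I$ with $K\cap U_I\ne\{0\}$. By minimality, no nonzero member of $K\cap U_I$ is orthogonal to any $L_i$, $i\in I$. Choose a signed coordinate vector $e$ such that the flat $H=\{u\in U_I\mid u\cdot e=1\}$ meets $K$, and let $u^*$ be the point of $H\cap K$ nearest the origin.

The $|I|$ convex sets $H\cap K_i(x_i)$, $i\in I$, have no point in common with $\{u\in H\mid |u|<|u^*|\}$. Since $\dim H\le|I|-1$, Helly's theorem gives a subfamily of at most $|I|$ of these $|I|+1$ sets with empty intersection. It must include the last set, and so omits some $i\in I$. Thus $u^*$ is also the point nearest the origin in $H\cap\bigcap_{j\in I-\{i\}}K_j(x_j)$, and is determined by $I$, $e$, $i$ and $(x_j)_{j\ne i}$.

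Since $u^*$ is not orthogonal to $L_i$, the point $x_i$ is one of at most $k$ points maximizing $u^*\cdot x$ on $F_i$. Counting all the choices gives

$$N^k\le 2^k\cdot2k\cdot k\cdot N^{k-1}\cdot k,$$

which is false for large $N$.

Now suppose that the $v_i$ do not exist. The theorem of Rado (1942), in the form of Perfect (1969), states that the largest dimension spanned by one vector from each of the subspaces $M_1,\dots,M_m$ is

$$\min_{J\subset\{1,\dots,m\}}\Big(\dim\sum_{i\in J}M_i+m-|J|\Big).$$

Apply this to the $L_i$ and take the orthogonal complement of the minimizing sum. The result is a subspace $U$ for which the set $I=\{i\mid L_i\not\perp U\}$ has fewer than $\dim U$ members. Choose such a $U$ of least dimension. Then $|I|=\dim U-1$, since otherwise a hyperplane of $U$ would serve. Also $I$ is not empty, since the $L_i$ span $R^k$.

Let $\pi$ project orthogonally on $U$, and put $M_i=\pi L_i$. For nonempty $J\subset I$, the orthogonal complement of $\sum_J M_i$ in $U$ is a proper subspace of $U$, orthogonal to every $L_i$ with $i\notin I-J$. By minimality its dimension is at most $|I|-|J|$, so that

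$$\dim\sum_{i\in J}M_i\ge|J|+1.$$

Rado's theorem, applied to $(M_j)_{j\in I}$ with $M_i$ listed twice, now gives vectors $v_j\in M_j$ which a further vector $w_i\in M_i$ completes to a basis of $U$. For each $i$, the choices of $(v_j)$ admitting no such $w_i$ form a proper algebraic set. One choice therefore serves for all $i\in I$. Let $u\in U$ be a unit normal to its span, and scale the $w_i$ so that $u\cdot w_i=1$.

For $i\in I$, lift $v_i,w_i$ to $\hat v_i,\hat w_i\in L_i$, take a basis $b_{i1},b_{i2},\dots$ of $L_i$, and define

$$X_i=t_i\hat v_i+t_i^2\hat w_i+\sum_l t_i^{\,l+2}b_{il},$$

where the $t_i$ are independent and uniform on $[-\varepsilon,\varepsilon]$. A nonconstant polynomial in $t_i$ has no atoms, so $X_i$ is pure with direction $L_i$. For $i\notin I$ let $X_i$ be standard normal on $L_i$.

Then $\pi S=\sum_I s_iv_i+hu$, where $s=t+O(|t|^2)$ and $h=|t|^2+O(|t|^3)$. Near the origin, $h$ is an analytic function of $s$ with positive definite Hessian. For small $\varepsilon$, the vector $\pi S$ therefore lies on the relative boundary of a convex set spanning $U$. It is pure with direction $U$, and so is irregular. By Lemma 1, $S$ is irregular. ∎

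**COROLLARY 1.** *If $k$ independent vectors in $R^k$ each give zero probability to all hyperplanes, their sum gives zero probability to the boundary of every convex set. For $k\ge2$ this fails for $k-1$ vectors, even if they are identically distributed.*

**PROOF.** Take every $L_i=R^k$. For the last assertion, let the common distribution be the equal mixture of the $k-1$ distributions just constructed. Their irregular convolution is then a component of the distribution of the sum. ∎

## 3. Series and infinitely divisible distributions.

Let $S=\sum X_i$ be an almost surely convergent series of independent vectors, and let $X_i'$ be an independent copy of $X_i$. Define

$$g_i(u)=\Pr(u\cdot X_i\ne u\cdot X_i'),\qquad U=\Big\{u\;\Big|\;\sum g_i(u)<\infty\Big\}.$$

The set $U$ is a linear subspace, because $g_i(cu+v)\le g_i(u)+g_i(v)$.

**THEOREM 2.** *Let $\pi$ be the orthogonal projection on $U$. Then $S$ is regular if and only if $\pi(X_1+\cdots+X_m)$ is regular for all large $m$. In particular, $S$ is regular if all its terms are regular, and also if $U=\{0\}$.*

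**PROOF.** Summing over a basis of $U$ shows that $\sum\Pr(\pi X_i\ne\pi X_i')<\infty$. By Fubini's theorem there are constants $b_i$ with $\sum\Pr(\pi X_i\ne b_i)<\infty$. The events $\Omega_m=\{\pi X_i=b_i\text{ for all }i>m\}$ increase to an event of probability 1. By (A), $S$ is regular if and only if its conditional distribution given $\Omega_m$ is regular for all large $m$.

Condition on an $\Omega_m$ of positive probability. The terms remain independent, the series still converges, and the first $m$ terms keep their distributions. The later terms lie in translates of $W=U^\perp$. By Lemma 1 it is enough to show that $Z=\sum_{i>m}X_i$ is regular and pure with direction $W$. This is trivial if $W=\{0\}$.

Otherwise, note that conditioning changes $g_i$ by at most $2\Pr(\pi X_i\ne b_i)$, so $\sum g_i(u)$ still diverges for every unit vector $u\in W$. Each $g_i$ is lower semicontinuous, by Fatou's lemma. By compactness, the indices beyond $m$ may be cut into consecutive finite blocks, over each of which $\sum g_i(u)>1$ for all unit $u\in W$. The blocks may be made so long that their sums $B_j$ satisfy $\Pr(|B_j|>2^{-j})<2^{-j}$ for $j\ge2$. Then $\sum|B_j|<\infty$ with probability 1, and

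$$Z=Z_1+\cdots+Z_k,\qquad Z_r=\sum_{j\equiv r\ (\mathrm{mod}\ k)}B_j.$$

The Kolmogorov–Rogozin inequality (Rogozin, 1961) bounds every atom of a finite sum $\sum_J u\cdot X_i$ by an absolute constant times $[\sum_Jg_i(u)]^{-1/2}$. Adding an independent remainder cannot increase the largest atom. Hence $u\cdot Z_r$ has no atoms for nonzero $u\in W$, while $\pi Z_r$ is constant. The $Z_r$ are thus independent and pure with direction $W$. Since $\dim W\le k$, Theorem 1 shows that $Z$ is regular. ∎

**COROLLARY 2.** *Let $S$ be infinitely divisible, with Gaussian covariance $\Gamma$ and Lévy measure $\nu$. Let $\pi$ project orthogonally on the subspace*

$$U=\{u\mid\Gamma u=0,\ \nu\{x\mid u\cdot x\ne0\}<\infty\},$$

*and let $\nu_0$ be the restriction of $\nu$ to $\{x\mid\pi x\ne0\}$, a finite measure. Then $S$ is regular if and only if $\nu_0=0$ or the normalized image of $\nu_0$ under $\pi$ is regular.*

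**PROOF.** Write $S=V+Z_1+\cdots+Z_k$ with independent terms, where $V$ is compound Poisson with Lévy measure $\nu_0$, and each $Z_r$ has Gaussian covariance $\Gamma/k$ and Lévy measure $(\nu-\nu_0)/k$. For $u\in U$, $u\cdot Z_r$ is constant. For other $u$ it has a Gaussian part or an infinite Lévy measure, and so has no atoms (Sato, 1999, Theorem 27.4).

By Theorem 1 and Lemma 1, $S$ is regular if and only if $\pi V$ is. When $\nu_0\ne0$, the distribution of $\pi V$ is a mixture of all the convolution powers of the normalized image of $\nu_0$. The result follows from (A) and Lemma 1. ∎

## 4. A rate of convergence free of the terms.

In this section $k\ge2$, and $A$ denotes a constant depending only on $k$, not always the same. Fix $0<p\le\frac12$ and set

$$a=\frac{1-2p}{\log(1/p-1)},\qquad\text{with }a=\tfrac12\text{ when }p=\tfrac12.$$

A *$p$-sum* is a finite sum $S=X_1+\cdots+X_m$ of independent discrete vectors, each of which takes each of its values with probability at least $p$.

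For a real random variable $\xi$, let $Q(\xi)$ be the largest probability it gives to a closed interval of length 1. Say that $u$ *nearly supports* a set $E$ at $x$ if $u\cdot(y-x)<1$ for all $y\in E$. The *width* of a compact set $B$ is $|B|_u=\max_{x,y\in B}u\cdot(x-y)$.

The first lemma is a quantitative counterpart of Corollary 1.

**LEMMA 2.** *Let $q=4k$, and let $Y_1,\dots,Y_q$ be independent vectors with finitely many values. Suppose that $E$ is nearly supported at each of its points by some $u$ with $Q(u\cdot Y_i)<\alpha$ for all $i$. Then $\Pr(\sum Y_i\in E)\le A\alpha^{1/(2k)}$.*

**PROOF.** The plan is to condition the terms so that each varies on a larger scale than its successors. Once $u$ is roughly known, each term then contributes a small factor, and the product outweighs the number of rough positions of $u$.

Let $R$ be the integer part of $\alpha^{-1/q}$; the result is trivial unless $R\ge2$. By approximating the probabilities by rationals, $Y_i$ may be taken uniform on a list of $N_i$ points, where $N_i$ is a multiple of $2R^q$. Let $G$ be the set of choices $z=(z_1,\dots,z_q)$ from the lists with sum in $E$. Each $z\in G$ has a vector $u(z)$ such that

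$$u(z)\cdot\sum(z_i'-z_i)<1\quad\text{for all }z'\in G,\tag{1}$$

and such that any part of a list containing a proportion at least $\alpha$ of it has $u(z)$-width greater than 1. Only these finitely many strict inequalities will be used. The entries of the lists may therefore be moved slightly, with $G$ retained, so as to be distinct.

The partition theorem of Matoušek (1992) states that, for integers $2\le s<N$, any $N$ points can be split into classes of at least $s$ and fewer than $2s$ points, each enclosed in a simplex, so that no hyperplane cuts more than $A(N/s)^{1-1/k}$ of the simplices. Here a set is cut if it has points strictly on both sides. Closing the simplices and intersecting them with a large cube makes them polytopes with at most $A$ vertices.

Regard the $i$th list as a class of level 0, and for $l=1,\dots,q$ split each class of level $l-1$ using $s=N_iR^{-l}$. A class has fewer than $2R$ subclasses. Each holds at most a proportion $2/R$ of it, and a hyperplane cuts at most $AR^{1-1/k}$ of their polytopes. Let $\sigma_{il}(z)$ be the polytope of the level $l$ class containing $z_i$. Since $R^{-q}\ge\alpha$, all these polytopes have $u(z)$-width greater than 1.

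For $z\in G$, choose $i_1,\dots,i_q$ in turn, letting $i_l$ maximize $|\sigma_{il}(z)|_{u(z)}$ among the indices not yet chosen. At the cost of a factor $q!$, it suffices to consider the $z$ giving one ordering, say $i_l=l$. Condition, for every $l$, on the level $l-1$ class containing $z_l$, and let $G_0$ be the set of these $z$ compatible with the conditioning. The coordinates remain independent, and $\sigma_{jl}$ is now fixed whenever $j>l$. Put

$$V_l(u)=1+\sum_{j>l}|\sigma_{jl}|_u.$$

If $z,z'\in G_0$ agree in their first $l-1$ coordinates and $u=u(z)$, the choice of ordering and (1) give

$$|\sigma_{ll}(z)|_u>V_l(u)/q,\qquad u\cdot(z_l'-z_l)<V_l(u).\tag{2}$$

Let $\sigma,\sigma'$ be the polytopes of two subclasses, possibly the same, available to $z_l$. Say that $\sigma$ *reaches* $\sigma'$ at $u$ if

$$|\sigma|_u>V_l(u)/q,\qquad\min_{x\in\sigma'}u\cdot x-\max_{x\in\sigma}u\cdot x<V_l(u).$$

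Whether this holds is decided by the signs of at most $A$ affine functions of $u$, corresponding to choices of vertices. List the zero hyperplanes of the nonconstant ones, for all $l$ and all ordered pairs, with repetitions. There are at most $AR^2$.

The cutting lemma (Chazelle and Friedman, 1990; see Matoušek, 1992, for repetitions) states that, for any finite list of hyperplanes and $r\ge1$, $R^k$ is a union of at most $Ar^k$ possibly unbounded simplices, the interior of each of which meets at most a proportion $1/r$ of the list. Take $r=R^{2/k}$. There are then at most $AR^2$ interiors, each meeting at most $AR^{2-2/k}$ listed hyperplanes. Since (2) is strict, each $u(z)$ may be moved into one of the interiors without violating it.

Fix an interior $\Delta$ and a point $u_0\in\Delta$, and let $G_\Delta=\{z\in G_0\mid u(z)\in\Delta\}$. Fix $l$ and $z_1,\dots,z_{l-1}$. Suppose that the members of $G_\Delta$ beginning in this way have their $l$th coordinates in exactly $f$ subclasses. By (2), each of the $f$ polytopes reaches each of them somewhere in $\Delta$. Hence, in all but $AR^{2-2/k}$ of the $f^2$ ordered pairs, the two polytopes reach each other at $u_0$.

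To count these pairs, write $V=V_l(u_0)$. Map each of the polytopes having $u_0$-width greater than $V/q$ to an interval by $x\mapsto u_0\cdot x$, and lengthen the interval by $V$ to the right. If a lengthened interval contains $t$, the original meets $[t-V,t]$. It therefore has in its interior one of the points $t-V+jV/(2q)$, $-1\le j\le2q+1$, and the corresponding hyperplane cuts the polytope. So no point lies in more than $AR^{1-1/k}$ lengthened intervals. When two polytopes reach each other, one of their lengthened intervals contains the left end of the other. Consequently

$$f^2\le AR^{2-2/k}+AfR^{1-1/k},\qquad\text{and so}\qquad f\le AR^{1-1/k}.$$

Given the earlier coordinates, membership of $G_\Delta$ thus confines $z_l$ to a set of probability at most $2f/R\le AR^{-1/k}$. It follows that $G_\Delta$ has conditional probability at most $AR^{-q/k}=AR^{-4}$. Summing over $\Delta$, averaging over the conditioning, and summing over the orderings gives $\Pr(G)\le AR^{-2}\le A\alpha^{1/(2k)}$. ∎

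The lower bound on the atoms enters through hypercontractivity. Let $\omega=(X_1,\dots,X_m)$ be the terms of a $p$-sum, and form $\omega'$ by drawing each term afresh, independently, with probability $\delta$. Then, for every set $B$,

$$\Pr(\omega\in B,\ \omega'\in B)\le\Pr(\omega\in B)^{2/[1+(1-\delta)^{2a}]}\le\Pr(\omega\in B)^{1+a\delta}.\tag{3}$$

This is the hypercontractive inequality, applied to an indicator, for a product of chains with logarithmic Sobolev constants at least $a$ (Diaconis and Saloff-Coste, 1996, Lemma 3.2 and Theorems 3.5 and A.1).

Let $Y$ be a real function of $\omega$, let $w\ge0$, and put $h(t)=\Pr(|Y-t|\le2w)$. Then

$$\Pr\{h(Y(\omega))\le\eta,\ |Y(\omega')-Y(\omega)|\le w\}\le3\eta^{a\delta}.\tag{4}$$

To see this, cut the line into half-open intervals of length $w$, or into points if $w=0$. For each piece containing a $t$ with $h(t)\le\eta$, apply (3) to the event that $Y$ falls in that piece or an adjacent one. These events each have probability at most $\eta$, and their probabilities sum to at most 3.

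**LEMMA 3.** *Let $S$ be a $p$-sum. If $E$ is nearly supported at each of its points by some $u$ with $Q(u\cdot S)\le\rho$, then $\Pr(S\in E)\le A\rho^{a/(16k^2)}$.*

**PROOF.** Give the terms independent random colours, uniform on $\{1,\dots,q\}$, $q=4k$, and let $Y_j$ be the sum of the terms of colour $j$. Redrawing the terms of one colour is the operation above with $\delta=1/q$. Given the colouring, it changes $u\cdot S$ by at most 1 with probability at least $Q(u\cdot Y_j)^2$. If $Q(u\cdot S)\le\rho$, then (4) with $w=1$ and $\eta=4\rho$ gives

$$\mathbb E\,Q(u\cdot Y_j)^2\le3(4\rho)^{a/q}\le6\rho^{a/q}.$$

Set $\alpha^2=12q\rho^{a/q}$. For each such $u$, with probability at least $\frac12$, $Q(u\cdot Y_j)<\alpha$ for all $j$. The vectors attached to the points of $E$ do not depend on the colouring. Hence, for some colouring, the hypothesis of Lemma 2 holds on a subset of $E$ carrying at least half its probability. Thus $\Pr(S\in E)\le A\alpha^{1/(2k)}$, as required. ∎

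The next lemma shows that if one short interval is likely, then a few short intervals hold nearly all the probability.

**LEMMA 4.** *Let $S$ be a $p$-sum, and suppose that $Y=u\cdot S$ gives probability at least $\rho>0$ to a closed interval $I$ of length $w\ge0$. Then some union of at most $\rho^{-16/a}$ closed intervals of length $8w$ contains $Y$ with probability at least $1-2\rho$.*

**PROOF.** Let $J$ be a uniform random subset of the indices, independent of $\omega$. Let $\omega^*$ agree with $\omega$ on $J$ and be drawn afresh elsewhere. For nonnegative $\phi$ and $\psi$,

$$\mathbb E[\phi(\omega)^2\psi(\omega^*)^2]\ge(\mathbb E\phi)^2(\mathbb E\psi)^2.\tag{5}$$

Indeed, for a single term, with $\mathbb E\phi=\mathbb E\psi=1$ and covariance $c$, the left side is

$$\tfrac12\mathbb E(\phi^2\psi^2)+\tfrac12\mathbb E\phi^2\,\mathbb E\psi^2\ge\tfrac12(1+c)^2+\tfrac12(1+|c|)^2\ge1.$$

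The general case follows by integrating out one term at a time.

With $h$ as in (4), put $\eta=\rho^{16/a}$, $T=\{\omega\mid h(Y(\omega))\le\eta\}$, $\tau=\Pr(\omega\in T)$ and $\kappa=\frac12\rho^2\tau^2$. By (5),

$$\Pr\{\omega\in T,\ Y(\omega^*)\in I\}\ge2\kappa.$$

Let $Y_J$ be the contribution to $Y$ of the terms $\omega_J$ indexed by $J$. Call $(J,\omega_J)$ *light* if an independent copy of $Y_J$ falls within $w$ of $Y_J(\omega)$ with probability less than $\kappa$. Fix $J$ and the terms of $\omega^*$ outside $J$. The values of $\omega_J$ for which $Y(\omega^*)\in I$ give values of $Y_J$ within $w$ of one another. If any of them is light, their total probability is therefore less than $\kappa$. Hence $\Pr\{\text{light},\ Y(\omega^*)\in I\}\le\kappa$, and so $\Pr\{\omega\in T,\ \text{not light}\}\ge\kappa$.

Now redraw the terms in $J$ and apply (4) with $\delta=\frac12$. This gives $\kappa^2\le3\eta^{a/2}=3\rho^8$, so that $\tau\le2\rho$. Finally, a maximal subset of $\{t\mid h(t)>\eta\}$ with gaps greater than $4w$ has at most $1/\eta$ points, and the intervals of length $8w$ centred at them cover that set. ∎

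**THEOREM 3.** *If $P$ is the distribution of a $p$-sum in $R^k$, or a weak limit of such distributions, then for every $n$*

$$\mathbb E\,D(P_n,P)\le A\,n^{-a^2/(512k^3)}.$$

**PROOF.** First let $P$ be the distribution of a $p$-sum $S$. A single partition of $R^k$ will be constructed which serves for all convex sets. Put $\rho=n^{-a/(32k)}$, and let $w(u)$ be the least length of a closed interval containing $u\cdot S$ with probability at least $\rho$. Thus $w$ is the minimum of the finitely many seminorms $|B|_u$, where $B$ runs over the subsets of the support with $P(B)\ge\rho$.

Let $N$ be the span of $\{u\mid w(u)=0\}$, and choose from that set a basis $u_1,\dots,u_r$ of $N$. The kernels of the seminorms lie in $N$, so $\{u\mid w(u)\le1\}$ has a compact image in $R^k/N$, which spans the quotient. Choose $u_{r+1},\dots,u_k$ with $w(u_j)\le1$ so as to maximize the absolute determinant of their images. By Cramer's rule, any $u$ with $w(u)\le1$ equals $\sum c_ju_j$ with $|c_j|\le1$ for $j>r$.

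Apply Lemma 4 to each $u_j\cdot S$. For $j\le r$ the intervals are points. For $j>r$, divide their union into at most $16k\rho^{-16/a}$ disjoint sets of diameter at most $1/(2k)$. Taking products in the coordinates $u_j\cdot x$ partitions $R^k$ into $M\le A\rho^{-16k/a}=An^{1/2}$ cells and a remainder of probability at most $2k\rho$. By homogeneity, points $x,x'$ in the same cell satisfy

$$|u\cdot(x-x')|\le\tfrac12w(u)\quad\text{for all }u.\tag{6}$$

Let $C$ be convex. Since $P$ has finite support, $C$ may be replaced by the convex hull of the support points which it contains, and so assumed compact. Let $E_1$ and $E_2$ be the parts inside and outside $C$ of those cells which meet both $C$ and its complement.

If $x\in E_1$, take $x'\notin C$ in the same cell, and $u$ with $u\cdot y<u\cdot x'$ for all $y\in C$. If $x\in E_2$, take $u$ with $u\cdot y<u\cdot x$ for all $y\in C$, and recall that each point of $E_2$ shares a cell with a point of $C$. In either case (6) gives, for $x\in E_i$,

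$$u\cdot(y-x)<\tfrac12w(u)\quad\text{for all }y\in E_i.$$

Taking $y=x$ shows that $w(u)>0$, so $u$ may be scaled to make $w(u)=2$. Then $u$ nearly supports $E_i$ at $x$, and $Q(u\cdot S)<\rho$. By Lemma 3, $P(E_1\cup E_2)\le A\rho^{a/(16k^2)}$.

The set $C$ lies between two unions of members of the partition, which differ by $E_1\cup E_2$ and the remainder. Therefore

$$D(P_n,P)\le A\rho^{a/(16k^2)}+2k\rho+\sum_B|P_n(B)-P(B)|,$$

the sum being over the members of the partition. This sum has expectation at most $\sum[P(B)/n]^{1/2}\le[(M+1)/n]^{1/2}\le An^{-1/4}$, which proves the bound for $p$-sums.

Now let $P^j\to P$ weakly, and construct the samples so that the $n$ observations from $P^j$ converge with probability 1 to those from $P$. Then

$$D(P_n,P)\le\liminf_jD(P_n^j,P^j).\tag{7}$$

If $P_n(C)>P(C)$, this is seen by evaluating $P_n^j-P^j$ on a small closed neighbourhood of the convex hull of the observations in $C$. If $P(C)>P_n(C)$, take a compact subset of $C$ carrying nearly all its probability. Evaluate $P^j-P_n^j$ on an open convex neighbourhood of its convex hull, so small that its closure contains no observation outside $C$. With $P^j=P$, (7) also shows that $D(P_n,P)$ is lower semicontinuous in the sample, and hence measurable. Fatou's lemma completes the proof. ∎

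**COROLLARY 3.** *Let $S$ be a $p$-sum with largest atom $\rho$, and suppose that no point of $E$ is a convex combination of the others. Then $\Pr(S\in E)\le A\rho^{a/(16k^2)}$. For $S=\sum\pm v_i$ with independent fair signs, the exponent is $1/(32k^2)$.*

**PROOF.** Restrict $E$ to the finite support of $S$. Each $x\in E$ maximizes $u\cdot y$ over $E$ for a nonempty open cone of vectors $u$. Choose one which is one-to-one on the support, and scale it until distinct values of $u\cdot S$ differ by more than 1. Then $Q(u\cdot S)=\rho$, and Lemma 3 applies. ∎

The lower bound on the atoms cannot be removed from Theorem 3. Let $X_i$ equal the $i$th of $m$ equally spaced points of the unit circle with probability $1/m$, and equal 0 otherwise. As $m\to\infty$, the sum converges weakly to a compound Poisson distribution with nonatomic mass $1/e$ on the circle. The open disc has the same probability as the convex set obtained by adjoining the observations on the circle, so that $\mathbb E\,D(P_n,P)\ge1/(2e)$ for every $n$. By (7), no rate holds for all sums of independent two-valued terms.

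The exponent in Theorem 3 must also decrease with $k$. The uniform distribution on a cube is a weak limit of $\frac12$-sums, and for it Schmidt (1975) showed that $D(P_n,P)$ is at least a positive multiple of $n^{-2/(k+1)}$ for every sample. The best exponent thus lies between $a^2/(512k^3)$ and $2/(k+1)$. It is not determined here.

## 5. Acknowledgment.

Several ideas are borrowed. The passage from positive probability to a complete array of sums follows Fox, Kwan and Spink (2023). Counting sums by an extreme normal which is determined by fewer terms is the method of Weibel (2012), and Sanyal (2009) records a related Helly argument of Živaljević and Bárány for $k+1$ polytopes. Inequality (5) is a reverse hypercontractive inequality of the kind studied by Mossel, Oleszkiewicz and Sen (2013). Lemma 4 is akin to the comparisons between the largest atom and the number of values of a Bernoulli sum in Jain, Sah and Sawhney (2021) and Li (2026). The basis of largest determinant is Auerbach's device.
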